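# TALLIES: THE CAPACITY OF MAX-GAP WITHOUT SIGN PATTERNS

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

The MAX-GAP rule compares two options on the criterion where their scores are furthest apart. The capacity theorem of the FULCRUM paper describes which tournaments on $n$ options this rule can produce from $m$ criteria. Its hard part is the upper bound $(2e(n-1)(m+1))^{nm}$ on their number, proved there with Warren's theorem from real algebraic geometry. We prove the whole theorem without any outside result. Record, for each option and criterion, the number of comparisons won on that criterion minus the number lost. One identity, of a kind that goes back to Chow, shows that these $nm$ integers determine the tournament, which gives the smaller bound $(2n-1)^{nm}$. Counting the same tables row by row shows that $\Theta(n)$ criteria are needed to produce every tournament, closing the gap between $n/\log n$ and $n$ in the original theorem.

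## 1 INTRODUCTION

A standard way to limit what a comparison rule can express is to count the regions of its parameter space. The FULCRUM paper (Anonymous, n.d.) treats MAX-GAP this way: it lists polynomials whose signs fix all verdicts and bounds their sign patterns by the theorem of Warren (1968). A much smaller record suffices. Take that paper's three options,

$$s(a)=(0,1,2),\qquad s(b)=(1,2,0),\qquad s(c)=(2,0,1).$$

Here $a$ beats $b$ on the third criterion, $b$ beats $c$ on the second, and $c$ beats $a$ on the first. Entering $+1$ for a win and $-1$ for a loss under the deciding criterion gives the *tally*

$$a:(-1,0,1),\qquad b:(0,1,-1),\qquad c:(1,-1,0).$$

A tally does not name opponents, and in larger examples its wins and losses cancel. Nevertheless, it determines every verdict. We draw two consequences.

- *A short proof.* Each entry of a tally has at most $2n-1$ possible values, so at most $(2n-1)^{nm}$ tournaments occur. This implies the counting part of the capacity theorem with its original constants.
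- *The order of the threshold.* Each option takes part in only $n-1$ comparisons. It follows that more than $(n-1)/13$ criteria are needed to produce all tournaments, while $n$ are enough.

Sections 2–4 give the setting, the construction and the statements. Appendices A.1 and A.2 contain the entire proof of the capacity theorem.

## 2 PROBLEM SETTING AND THE COUNTING GAP

Let $V$ be a set of $n\ge2$ options, called arguments in FULCRUM, and let $m\ge1$. A *scoring* is a real $n\times m$ matrix $s$, with entry $s_h(u)$ for option $u$ and criterion $h$. The *gap* of a pair $\{u,v\}$ on $h$ is $|s_h(u)-s_h(v)|$. A scoring is *robust* if the largest gap of each pair is nonzero and occurs on only one criterion. MAX-GAP awards the pair to the option that is higher on this criterion, and we write $u\to v$ when $u$ wins. The resulting tournament is *robustly realized* by $s$. Let $N(n,m)$ be the number of tournaments on $V$ robustly realized with $m$ criteria. Call $m$ *universal* for $n$ if $N(n,m)=2^{\binom n2}$.

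The FULCRUM paper states seven theorems and labels none as the main one. We take its capacity theorem, Theorem 4, which is its general result on representation. That theorem implies the paper's opening claim that MAX-GAP produces cycles of every length, and it is the only representation result there that relies on an outside theorem. The one earlier proof we know is the paper's own. It introduces $\binom n2\binom{m+1}2$ linear and quadratic polynomials, perturbs the scores until none vanishes, and applies Warren's bound. It leaves the least universal $m$ open between $\Omega(n/\log n)$ and $n$.

On the counting side, the principle we use is established. Chow (1961) showed that a threshold function is determined by the number and the sum of its positive inputs. Linial & Morgenstern (2013, Lemma 2.4) count acyclic higher-dimensional tournaments through their degree sequences. Geometrically, a vertex of a Minkowski sum of polytopes is a sum of vertices in only one way, a fact used for matching fields by Sturmfels & Zelevinsky (1993) and for inference functions by Pachter & Sturmfels (2004) and Elizalde & Woods (2007).

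The closest work in method is that of Allamigeon et al. (2026, Lemma 2.1 and Proposition 2.3). They count coherent matching fields by summing incidence matrices and counting the possible rows, also as an alternative to Warren's theorem. Our Lemma 1 and row count are the same argument with signed verdicts in place of matchings. The contribution here is the encoding that makes it apply to MAX-GAP, together with the resulting bounds.

## 3 THE VERDICT AND TALLY CONSTRUCTION

MAX-GAP is usually described in two steps: select a criterion, then select a winner. The two steps form a single linear maximization.

A pair $p$ has $2m$ *candidate verdicts*, each of the form "$u$ beats $v$ on $h$" with $\{u,v\}=p$. Identify this candidate with the $n\times m$ matrix $x$ that has $+1$ at $(u,h)$, $-1$ at $(v,h)$ and zeros elsewhere. With the entrywise inner product,

$$\langle x,s\rangle=s_h(u)-s_h(v).$$

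These $2m$ numbers are the $m$ gaps of the pair and their negatives. If $s$ is robust, exactly one of them is largest, and it belongs to the verdict $x_p(s)$ that MAX-GAP returns:

$$\langle x_p(s),s\rangle>\langle x,s\rangle\quad\text{for every other candidate }x\text{ for }p. \tag{1}$$

**Definition 1 (Tally).** The tally of a robust scoring $s$ is $t(s)=\sum_p x_p(s)$, summed over unordered pairs. Its $(u,h)$ entry is the number of comparisons $u$ wins on $h$ minus the number it loses on $h$.

## 4 CAPACITY RESULTS

### 4.1 The capacity theorem from tallies

**Lemma 1 (Tallies determine verdicts).** *Two robust scorings with the same tally return the same verdict on every pair.*

The reason is that changing any verdicts of $s$ strictly lowers the inner product of their sum with $s$, and therefore changes the sum.

**Theorem 1 (Capacity; FULCRUM Theorem 4, with a smaller bound in (c)).**

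*(a) For $m\le2$, a tournament is robustly realizable if and only if it is one of the $n!$ linear orders.*

*(b) For $m\ge3$ and $n\ge3$, some intransitive tournament is robustly realizable. For $m=n$, all tournaments are, using only the scores $0$, $1$ and $3$.*

*(c) For all $m$,*

$$N(n,m)\le(2n-1)^{nm}\le\big(2e(n-1)(m+1)\big)^{nm}.$$

*In particular, $N(n,m)/2^{\binom n2}\to0$ as $n\to\infty$ with $m$ fixed. Every universal $m$ satisfies*

$$m\ \ge\ \frac{n-1}{2\log_2(2n-1)}\ \ge\ \frac{n-1}{2\log_2\big(2e(n-1)(m+1)\big)},$$

*and hence $m=\Omega(n/\log n)$.*

All proofs appear in Appendix A. The conditions $n\ge2$, and $n\ge3$ for intransitivity, are implicit in the original statement. Parts (a) and (b) already had proofs of a few lines, and we keep the FULCRUM arguments for them. The simplification is in (c), which now consists of Lemma 1 and the range of an integer.

A more obvious shortcut would be to factor the quadratics in the original proof and replace Warren's theorem by the bound on regions of a hyperplane arrangement. That route still requires the perturbation, a proof of the region bound and a binomial estimate. The tally argument requires none of these.

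### 4.2 The threshold and the size of the count

The absolute values in any row of a tally sum to at most $n-1$. Using this removes the logarithm from the lower bound on $m$.

**Theorem 2 (Linear threshold).** *For all $m$,*

$$N(n,m)\le\left[2^m\binom{n-1+m}{m}\right]^n\le\left(\frac{2e(n-1+m)}{m}\right)^{nm}.$$

*If $m\le(n-1)/13$, the fraction of tournaments that are robustly realizable is at most $0.85^{\,n(n-1)/13}$. The least universal $m$ therefore satisfies $(n-1)/13<m\le n$.*

For comparison, majority voting over $\Theta(n/\log n)$ linear orders produces every tournament (Stearns, 1959; Erdős & Moser, 1964). Deciding by the largest gap thus needs asymptotically more criteria than deciding by majority.

The last result shows that counting tallies loses only a constant factor in the exponent. It is not used for Theorems 1 and 2.

**Proposition 1 (Tightness).** *For $2\le m\le n$,*

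$$\tfrac1{24}\,nm\log_2\tfrac{2n}{m}\ \le\ \log_2N(n,m)\ \le\ 4\,nm\log_2\tfrac{2n}{m}.$$

## 5 CONCLUSION

**Limitations.** The threshold is determined only up to a constant factor, and $1/13$ is not optimized. We do not characterize the integer matrices that occur as tallies. The FULCRUM results on acceptance semantics, the transitivity ceiling, rationality postulates and learning do not depend on the capacity theorem and are not revisited.

**Conclusion.** A MAX-GAP verdict is the unique maximizer of a linear function, so the sum of all verdicts determines each of them. Counting these sums proves the capacity bound and shows that the number of criteria needed for all tournaments is linear in the number of options.

## REPRODUCIBILITY STATEMENT

Appendix A proves Lemma 1, Theorems 1–2 and Proposition 1 from the definitions in Sections 2–3. No proof depends on a cited theorem or on a computer calculation.

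## REFERENCES

Xavier Allamigeon, Yiyuan Chen, Stéphane Gaubert, and Xavier Goaoc. The number of tropical order types and coherent matching fields. arXiv:2610.40622, 2026.

Anonymous. FULCRUM: Pair-dependent preferences beyond transitive rankings. Manuscript under review, n.d.

C. K. Chow. On the characterization of threshold functions. In *Proceedings of the Second Annual Symposium on Switching Circuit Theory and Logical Design*, pp. 34–38, 1961.

Sergi Elizalde and Kevin Woods. Bounds on the number of inference functions of a graphical model. *Statistica Sinica*, 17, 2007. arXiv:math/0610233.

Paul Erdős and Leo Moser. On the representation of directed graphs as unions of orderings. *Publications of the Mathematical Institute of the Hungarian Academy of Sciences*, 9:125–132, 1964.

Nati Linial and Avraham Morgenstern. On high-dimensional acyclic tournaments. *Discrete & Computational Geometry*, 50, 2013. arXiv:1302.1684.

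Lior Pachter and Bernd Sturmfels. Tropical geometry of statistical models. *Proceedings of the National Academy of Sciences*, 101, 2004. arXiv:q-bio/0311009.

Richard Stearns. The voting problem. *American Mathematical Monthly*, 66:761–763, 1959.

Bernd Sturmfels and Andrei Zelevinsky. Maximal minors and their leading terms. *Advances in Mathematics*, 98:65–112, 1993.

Hugh E. Warren. Lower bounds for approximation by nonlinear manifolds. *Transactions of the American Mathematical Society*, 133(1):167–178, 1968.

## A PROOFS

### A.1 LEMMA 1 (TALLIES DETERMINE VERDICTS)

If $t(s)=t(s')$, then

$$0=\langle t(s)-t(s'),\,s\rangle=\sum_p\Big(\langle x_p(s),s\rangle-\langle x_p(s'),s\rangle\Big).$$

By (1), the term for $p$ is positive unless $x_p(s')=x_p(s)$, in which case it is zero. Hence $x_p(s')=x_p(s)$ for all $p$. □

### A.2 THEOREM 1 (CAPACITY)

(a) The winner's lead on the deciding criterion exceeds the gap on the other criterion, if there is one. The winner therefore has the larger total score, so the tournament is transitive. Conversely, any linear order is realized by distinct scores in that order on the first criterion and zeros elsewhere.

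(b) Take the three-cycle of Section 1 with zeros on all further criteria. Give the remaining options the scores $(5j,0,\dots,0)$ for $j=1,\dots,n-3$. A pair involving an added option has gap at least $3$ on the first criterion and at most $2$ on the others. The scoring is thus robust, and the cycle remains.

For $m=n$, index the criteria by $V$. Given a tournament, set $s_v(v)=3$, set $s_v(u)=1$ when $u\to v$, and set all other scores to $0$. If $u\to v$, then $u$ leads by $3$ on criterion $u$, $v$ leads by $2$ on criterion $v$, and all other gaps are at most $1$. So the largest gap is unique and $u$ wins.

(c) Each option lies in $n-1$ pairs, so each of the $nm$ entries of a tally is an integer between $-(n-1)$ and $n-1$. Lemma 1 gives

$$N(n,m)\le(2n-1)^{nm}.$$

For $n\ge2$ we have $2n-1\le3(n-1)\le2e(n-1)(m+1)$, which gives the second bound. The realizable fraction is at most $2^{\,nm\log_2(2n-1)-n(n-1)/2}$. For fixed $m$ this exponent tends to $-\infty$. For universal $m$ it must be nonnegative, which is the stated lower bound on $m$. □

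### A.3 THEOREM 2 (LINEAR THRESHOLD)

Put $r=n-1$. A row of a tally is a sum of $r$ signed unit vectors, so the absolute values of its $m$ entries sum to at most $r$. There are $\binom{r+m}{m}$ such lists of absolute values, each with at most $2^m$ choices of signs. Lemma 1 now gives the first bound, and $\binom{r+m}{m}\le(e(r+m)/m)^m$ gives the second.

The binomial theorem gives $\binom{r+m}{m}(1/14)^m(13/14)^r\le1$. So for $m\le r/13$,

$$2^m\binom{r+m}{m}\le28^m\left(1+\tfrac1{13}\right)^r\le(28e)^{r/13}.$$

Raise this to the power $n$ and divide by the number $2^{nr/2}$ of tournaments. The realizable fraction is at most $(28e/2^{13/2})^{nr/13}$. Since $28e<76.2$ and $2^{13/2}>90$, the base is below $0.85$. Such an $m$ is therefore not universal, whereas $m=n$ is universal by Theorem 1(b). □

### A.4 PROPOSITION 1 (TIGHTNESS)

For $m\le n$, Theorem 2 gives $\log_2N(n,m)\le nm\log_2(4en/m)\le4nm\log_2(2n/m)$.

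For the lower bound, we extend the FULCRUM construction in A.2(b) from single options to blocks. Let $k=\lfloor n/m\rfloor$ and fix disjoint blocks $V_1,\dots,V_m\subseteq V$ of size $k$. For each $i<j$, choose a linear order of $V_i\cup V_j$ that alternates between the two blocks. There are $2(k!)^2$ choices for each $i<j$.

Assign numbers $q_{ij}(u)=q_{ji}(u)$ to the options $u\in V_i\cup V_j$, decreasing along the chosen order. Take these numbers, over all $i<j$ and $u$, to be distinct powers of $2$ in $(0,1)$. For $u\in V_i$, set

$$s_i(u)=3,\qquad s_j(u)=q_{ij}(u)\quad(j\ne i).$$

Give any leftover options the scores $(7\ell,0,\dots,0)$ for $\ell=1,2,\dots$. There are three kinds of pairs.

- *Different blocks.* For $u\in V_i$ and $v\in V_j$, option $u$ leads by $3-q_{ij}(v)$ on criterion $i$, and $v$ leads by $3-q_{ij}(u)$ on criterion $j$. These gaps are distinct and exceed $2$, while all others are below $1$. The option that comes earlier in the chosen order wins.
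- *The same block.* For $u,v\in V_i$, the gap on $i$ is zero. The other gaps are nonzero and pairwise distinct, because a positive difference of two powers of $2$ determines both powers.
- *A pair with a leftover option.* The gap on the first criterion is at least $4$, and all others are at most $3$.

The scoring is therefore robust. The arcs between $V_i$ and $V_j$ all point forward in the chosen order and include every consecutive pair, so that order is their transitive closure. Different choices thus give different tournaments, and

$$N(n,m)\ge\big(2(k!)^2\big)^{\binom m2}.$$

We have $(k!)^2=\prod_{i=1}^k i(k+1-i)\ge k^k$ and $\binom m2\ge m^2/4$. Hence $\log_2N(n,m)\ge\frac{m^2}{4}(1+k\log_2k)$. Finally, $n/m\le2k$ gives

$$\frac nm\log_2\frac{2n}{m}\le2k(2+\log_2k)\le6(1+k\log_2k).$$

The last step reads $4\le6$ for $k=1$ and uses $\log_2k\ge1$ otherwise. Combining these two estimates proves the lower bound. □
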